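# Imitations of the two parameter Poisson–Dirichlet process and the fastest rate for learning species variety

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a two parameter Poisson–Dirichlet prior with given $\sigma\in(0,1)$ and $\theta>-\sigma$, inference on species variety rests on explicit formulae that involve the basic sample only through its size $n$ and its number $K_n$ of distinct species. We ask whether these formulae identify the prior and, if they do not, how much can be learned from the frequencies they ignore. For every $r\ge2$ we construct a species sampling prior under which $K_n$ and the first $r$ frequency counts, taken at any $r$ sample sizes, have exactly their Poisson–Dirichlet joint law. Under this prior the limit $Z$ of $K_n/n^\sigma$ can be estimated with an error that is eventually below $\exp\{-cK_n^{1/(1+2\sigma)}\}$, whereas under the Poisson–Dirichlet prior the best error is of order $K_n^{-1/2}$. Up to the value of $c$, the rate is optimal among all species sampling priors for which $Z$ exists and has a density. We deduce the order of the logarithm of the largest additional sample whose species variety can be predicted, under a prior obeying the formulae, with an error of the order of the sampling noise.

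*Key words and phrases:* Asymptotics; Bayesian nonparametrics; Characterization of priors; Highest posterior density intervals; $\sigma$-diversity; Species sampling; Two parameter Poisson–Dirichlet process.

## 1 Introduction

A recurring task in ecology and genomics is to decide, from a basic sample $X_1,\dots,X_n$, how much further sampling would reveal. If $K_n$ is the number of distinct species among the first $n$ observations, the target is the number $K_m^{(n)}=K_{n+m}-K_n$ of new species in an additional sample of size $m$. In the Bayesian nonparametric treatment of Lijoi, Mena and Prünster (2007) the data follow the model

$$
X_i\mid\tilde P\ \overset{\text{iid}}{\sim}\ \tilde P,\qquad \tilde P=\sum_{i\ge1}P_i\,\delta_{Y_i}. \tag{1}
$$

The random weights $P_1\ge P_2\ge\cdots$ sum to one, and the labels $Y_i$ are i.i.d. from a non-atomic $P_0$, independently of the weights. We call the law of any such $\tilde P$ a species sampling prior.

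For the two parameter Poisson–Dirichlet prior, $\mathrm{PD}(\sigma,\theta)$, Favaro, Lijoi, Mena and Prünster (2009) obtained all the moments of $K_m^{(n)}$ given $K_n=j$. They also identified the conditional law of the $\sigma$-diversity $Z=\lim_m K_m^{(n)}/m^\sigma$ and used it to build highest posterior density (HPD) intervals. See Dolera and Favaro (2020), Bercu and Favaro (2024) and Contardi, Dolera and Favaro (2025) for rates and Gaussian approximations. The formulae condition on $K_n$ alone, and under the PD prior this loses nothing. Suppose, however, that one knows only that the formulae are exactly right for all $n$, $j$ and $m$. Must the prior be $\mathrm{PD}(\sigma,\theta)$? If not, is it at least nearly harmless to discard the frequencies?

Known characterizations do not settle the matter. The sufficientness postulates of Zabell (1997) and Bacallado, Battiston, Favaro and Trippa (2017) concern predictions given the whole sample. Nacu (2006) proved that the law of the entire sequence $(K_n)_{n\ge1}$ determines the law of the partition, but the formulae involve only two sample sizes at a time. In the opposite direction, the one-dimensional laws of $K_n$ correspond to those of $\tilde P(\Omega)$ as the set $\Omega$ varies (Pitman, 2018), and such laws do not always identify a partition. Steif and Tykesson (2019) give an example on six points, and Björnberg, Mailler, Mörters and Ueltschi (2020) report one with three species due to Holroyd. We know of no earlier example that imitates a PD process, and of no result on the information such an example can conceal.

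In this paper we answer both questions in the negative, for every $\sigma\in(0,1)$ and $\theta>-\sigma$, and we find the order of the largest possible loss. There are priors which obey all the formulae exactly and under which the frequencies disclose a number of digits of $Z$ of order $n^{\sigma/(1+2\sigma)}$. Under the PD prior only order $\log n$ digits are available. No species sampling prior for which $Z$ has a density discloses a larger order.

Section 2 recalls the formulae and states the two main results. Section 3 applies them to the prediction of $K_m^{(n)}$ and to HPD intervals, and Section 4 collects some extensions. All proofs are in the Appendix.

## 2 Priors that obey the conditional formulae

Fix $\sigma\in(0,1)$ and $\theta>-\sigma$, and write $(a)_N=\Gamma(a+N)/\Gamma(a)$. Under the $\mathrm{PD}(\sigma,\theta)$ prior, $X_{n+1}$ is a new species with probability $(\theta+\sigma K_n)/(\theta+n)$ given the past, and

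$$
\mathrm{pr}\big[K_m^{(n)}=k\mid K_n=j\big]=\frac{(j+\theta/\sigma)_k}{(\theta+n)_m\,k!}\sum_{i=0}^k(-1)^i\binom ki\big(n-\sigma(i+j)\big)_m . \tag{2}
$$

We say that a species sampling prior *obeys* (2) if this identity holds for all $n,m\ge1$, $1\le j\le n$ and $0\le k\le m$. Since $K_1=1$, this means that every pair $(K_n,K_{n+m})$ has its PD law.

Put
$$
b_n=\frac{\Gamma(\theta+n+\sigma)}{\Gamma(\theta+n)},\qquad \Delta_{n,m}=b_{n+m}-b_n,\qquad \bar Z_n=\frac{K_n+\theta/\sigma}{b_n}.
$$
The quantity $\Delta_{n,m}$ is the exact version of the rate function $(\theta+n+m)^\sigma-(\theta+n)^\sigma$ of Favaro et al. (2009). Their Propositions 1 and 2 give, under the PD prior,

$$
\hat E_m^{(n)}:=E\big[K_m^{(n)}\mid K_n\big]=\Delta_{n,m}\bar Z_n, \tag{3}
$$

$$
\big(Z\mid K_n=j\big)\ \overset d=\ B_{j+\theta/\sigma,\;n/\sigma-j}\;Y_{(\theta+n)/\sigma}. \tag{4}
$$

In (4) the two factors are independent. The first is a beta variable and the second is a polynomially tilted Mittag-Leffler variable. The following routine lemma serves as a benchmark. An estimator is any measurable real function of $X_1,\dots,X_n$.

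**Lemma 1.** *Under any prior obeying (2), $K_n/n^\sigma$ converges almost surely and in every $p$-th mean to a limit $Z$, and (3) and (4) hold. If $\varepsilon_n\to0$ and $T_n$ is a function of $K_n$, then*

$$
\mathrm{pr}\big[|T_n-Z|\le\varepsilon_n n^{-\sigma/2}\big]\to0. \tag{5}
$$

*Under the $\mathrm{PD}(\sigma,\theta)$ prior itself, (5) holds for every sequence of estimators.*

We shall imitate considerably more than (2). Let $M_{l,n}$ be the number of species with frequency $l$ in the first $n$ observations. Call a species sampling prior a *replica of order* $r\ge2$ if, for all $n_1\le\dots\le n_r$, the array
$$
\big(K_{n_s},M_{1,n_s},\dots,M_{r,n_s}\big)_{s=1,\dots,r}
$$
has the same law as under $\mathrm{PD}(\sigma,\theta)$.

A replica obeys (2). Moreover, any predictor built from $K_n$ and the first $r$ frequency counts, such as that of Solow and Polasky (1999), has the same joint law with $K_m^{(n)}$ as under the PD prior. None of them improves on (3) in mean squared error. Our first main result shows that the remaining frequencies can be extremely informative.

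**Proposition 1.** *For every $\sigma\in(0,1)$, $\theta>-\sigma$ and $r\ge2$ there are a replica of order $r$, estimators $\hat Z_n$ and a constant $c=c(\sigma,r)>0$ such that, almost surely,*

$$
|\hat Z_n-Z|\le\exp\big\{-c\,K_n^{1/(1+2\sigma)}\big\}\quad\text{for all large } n. \tag{6}
$$

*The estimators use only the ranked frequencies and do not depend on $\theta$. In addition, $(\tilde P(\Omega_1),\dots,\tilde P(\Omega_r))$ has its $\mathrm{PD}(\sigma,\theta)$ law for any disjoint measurable sets $\Omega_1,\dots,\Omega_r$.*

The construction moves the PD weights slightly, in groups of consecutive ranks, so that they spell out the digits of $Z$. The difficulty is to do so without any change, at any sample size, in the laws to be imitated. The second main result shows that (6) cannot be improved, even if imitation is abandoned.

**Proposition 2.** *For every $\sigma\in(0,1)$ there is $C=C(\sigma)<\infty$ with the following property. Take any species sampling prior under which $K_n/n^\sigma$ converges almost surely to a variable $Z$ having a Lebesgue density on $(0,\infty)$. Then, for any estimators $T_n$, almost surely,*

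$$
|T_n-Z|>\exp\big\{-C\,K_n^{1/(1+2\sigma)}\big\}\quad\text{for all large } n. \tag{7}
$$

*In particular, this holds under every prior obeying (2).*

From now on we write
$$
\gamma=\frac{\sigma}{1+2\sigma},
$$
so that $K_n^{1/(1+2\sigma)}$ is of order $n^\gamma$. The exponent has a simple heuristic explanation. The weight $P_i$ is of order $i^{-1/\sigma}$ and its distance from its neighbours is of order $P_i/i$. A sample measures it with an error of order $(P_i/n)^{1/2}$. The two scales meet when $i$ is of order $n^\gamma$, which is therefore the number of weights that can be resolved individually.

## 3 Applications to prediction

In view of (3), the natural way to use $\hat Z_n$ is to predict $K_m^{(n)}$ by $\Delta_{n,m}\hat Z_n$. Let $\mu=E[Z]$, which is the same for all priors obeying (2).

**Proposition 3.** *Let $n\to\infty$ and $m=m_n\ge n$.*

*(i) Under any prior obeying (2), and for any events $G_n$ with $\mathrm{pr}[G_n]\to1$,*
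$$
E\big[(K_m^{(n)}-\hat E_m^{(n)})^2\,1_{G_n}\big]\sim\mu\,\Delta_{n,m}\,(1+m/n)^\sigma .
$$

*(ii) If $\log m=o(n^\gamma)$, then under the prior of Proposition 1 there are events $G_n$ with $\mathrm{pr}[G_n]\to1$ such that*
$$
E\big[(K_m^{(n)}-\Delta_{n,m}\hat Z_n)^2\,1_{G_n}\big]\le(1+o(1))\,\mu\,\Delta_{n,m}.
$$

*(iii) If $(\log m)/n^\gamma\to\infty$, then under any prior obeying (2), for any estimators $T_n$ and any $\varepsilon>0$,*
$$
\mathrm{pr}\big[|K_m^{(n)}-T_n|\le m^{\sigma-\varepsilon}\big]\to0 .
$$

Thus, outside events of vanishing probability, discarding the frequencies can inflate the mean squared error by a factor of at least $(1+m/n)^\sigma$. When $m/n\to\infty$, the error in (ii) is at most of order $m^{\sigma/2}$. This is the order of the fluctuations of $K_m$ when $\tilde P$ is known (Karlin, 1967). Parts (ii) and (iii) place the limit of such accurate prediction at $\log m$ of order $n^\gamma$.

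The effect on interval estimates is equally marked.

**Corollary 1.** *Let $H_n$ be an interval determined by $K_n$ and having probability $0.95$ under the law (4), for example its HPD interval. Under the prior of Proposition 1, $\mathrm{pr}[Z\in H_n\mid K_n]=0.95$ for every $n$, whereas $\mathrm{pr}[Z\in H_n\mid X_1,\dots,X_n]$ converges in distribution to a Bernoulli variable with mean $0.95$.*

The interval is exactly calibrated given $K_n$, and yet in a large sample the frequencies tell whether it has missed.

## 4 Concluding remarks

The conditional formulae do not imply that $K_n$ is sufficient, even approximately, and Propositions 1 and 2 give the order of the largest possible failure. The constants $c$ and $C$ are not matched. Our $c$ is very small, so the results concern what the formulae imply and do not offer a method for samples of practical size.

Two features of the replicas are unavoidable. First, the order $r$ must be finite, by the theorem of Nacu (2006). Second, a prior satisfying (6) must be singular with respect to $\mathrm{PD}(\sigma,\theta)$, because by Lemma 1 the event in (6) has probability zero under the latter.

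The proof of Proposition 1 uses only the fact that the imitated prior has a density with respect to $\mathrm{PD}(\sigma,0)$ which is a function of $Z$. It therefore applies to every such prior, including the normalized generalized gamma process studied by Favaro, Lijoi and Prünster (2012).

The imitation step also applies to the Dirichlet process. Its Lévy intensity $\theta x^{-1}e^{-x}$ leads to (11) below with $\sigma=0$. Apply Lemma 2 to one block, with $w=0$ and a small fixed $\delta$. The result is a replica of order $r$ under which a non-constant linear form of that block has an atom, so it is not a Dirichlet process. Hence, for every $k$, there is an exchangeable partition of $\mathbb N$ other than Ewens' whose indicators $K_i-K_{i-1}$ are $k$-wise independent. With full independence this is impossible (Nacu, 2006).

## 5 Appendix

We use two standard facts.

**(F1)** For fixed ranked weights $(p_i)$ summing to one and $0<A<\infty$, one has $p_i\sim Ai^{-1/\sigma}$ if and only if $K_n/n^\sigma\to\Gamma(1-\sigma)A^\sigma$ almost surely. For random weights, an almost sure limit $Z\in(0,\infty)$ of $K_n/n^\sigma$ is necessarily of this form, with $A$ a function of the weights. See Karlin (1967), Pitman (2006, Lemma 3.11) and Gnedin, Hansen and Pitman (2007).

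**(F2)** Let $\xi_i$ be i.i.d. standard exponential variables, $S_i=\xi_1+\dots+\xi_i$ and $A=1/\sum_iS_i^{-1/\sigma}$. Then $P_i=AS_i^{-1/\sigma}$ are the ranked $\mathrm{PD}(\sigma,0)$ weights. Reweighting by a density proportional to $A^\theta$ gives $\mathrm{PD}(\sigma,\theta)$. See Pitman and Yor (1997).

### A.1. Proof of Lemma 1

We begin under the PD prior, with the martingale used by Bercu and Favaro (2024). The probability of a new species is $D_n=(b_{n+1}-b_n)\bar Z_n$, and

$$
\bar Z_{n+1}-\bar Z_n=\frac{K_{n+1}-K_n-D_n}{b_{n+1}}. \tag{8}
$$

So $\bar Z_n$ is a martingale. It converges to $\bar Z_\infty=Z$ in every $p$-th mean (Favaro et al., 2009, Proposition 2). Since $b_n\sim n^\sigma$ and $b_{n+1}-b_n\to0$, the second moment of (8) is
$$
E[D_n(1-D_n)]/b_{n+1}^2\sim\mu\,(1/b_n-1/b_{n+1}).
$$
Summing gives, as $n\to\infty$ and uniformly in $n<N\le\infty$,

$$
E[(\bar Z_N-\bar Z_n)^2]\sim\mu\,(1/b_n-1/b_N). \tag{9}
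$$

For finite $N$ this involves two sample sizes only, so it holds under any prior obeying (2). Under such a prior $\bar Z_n$ therefore has an $L^2$ limit $Z$, each pair $(K_n,Z)$ has its PD law, and (9) holds for $N=\infty$ too. This gives (3) and (4).

By (9) and the Borel–Cantelli lemma, the convergence is almost sure along $n_k=\lceil k^{2/\sigma}\rceil$. It extends to all $n$ because $K_n$ is monotone and $n_{k+1}/n_k\to1$. Boundedness of all moments gives convergence in $p$-th mean.

For large $n$, the logarithm of the beta variable in (4) has a log-concave density. Its variance is $\psi'(j+\theta/\sigma)-\psi'((\theta+n)/\sigma)$, where $\psi'$ is the trigamma function. This is asymptotic to $1/j$ when $j\to\infty$ and $j/n\to0$. A log-concave density is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Hence the density of $\log Z$ given $K_n$ is almost surely at most $2K_n^{1/2}$ for large $n$. For any $z_0>0$ it follows that, almost surely,
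$$
\mathrm{pr}\big[|T_n-Z|\le\varepsilon_nn^{-\sigma/2},\ Z\ge z_0\mid K_n\big]\le4\varepsilon_n(K_n/n^\sigma)^{1/2}/z_0\to0 .
$$
Take expectations and let $z_0\downarrow0$ to obtain (5). Under the PD prior, (4) is also the law of $Z$ given the whole sample, so the argument covers every estimator. $\square$

### A.2. Two auxiliary lemmas

The first lemma stores one bit in a random vector without changing its projection along any direction $e_i-e_j$, where $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$. Storing a bit in the choice of a lattice coset is the quantization index modulation of Chen and Wornell (2001). The noise we use has a box spline density (de Boor, Höllig and Riemenschneider, 1993). Perturbations that preserve prescribed marginals also underlie Holroyd's example and the imitations of the Poisson process in Szász (1970).

Put $\ell(x)=\sum_{i=1}^d i\,x_i$. Let $f$ be a lower semicontinuous probability density on a hyperplane $\{x:\sum_ix_i=s\}$. For $\delta>0$ set
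$$
f_\delta(x)=\inf\Big\{f(x+y):\ \sum_iy_i=0,\ \max_i|y_i|\le d\delta\Big\}.
$$
This function is again lower semicontinuous.

**Lemma 2.** *Let $W$ have density $f$, let $U$ be an independent uniform variable on $(0,1)$, and let $w\in\{0,1\}$. With further independent randomization one can construct $W'$ on the same hyperplane such that:*

*(a) $f(W')>0$ almost surely;*

*(b) $E[F(W')]=E[F(W)]$ for every measurable $F\ge0$ that is invariant under translations along $e_i-e_j$ for some $i\ne j$;*

*(c) $\ell(W')/\delta\equiv w/2 \pmod 1$ on the event $\{U\le f_\delta(W)/f(W)\}$.*

*Proof.* For $u=(u_{ij})_{i<j}$ in the torus $[0,1)^{d(d-1)/2}$, let $v(u)=\sum_{i<j}u_{ij}(e_i-e_j)$. The coordinates of $v(u)$ sum to zero and are at most $d$ in absolute value. The map
$$
\chi(u)=\ell(v(u))=\sum_{i<j}(i-j)u_{ij}\pmod 1
$$
is a homomorphism of the torus onto $\mathbb R/\mathbb Z$. Let $\nu$ be the uniform law on the torus and $\nu_t$ the uniform law on the coset $\{\chi=t\}$.

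Fix $i<j$. Because $i-j\ne0$, deleting the coordinate $u_{ij}$ maps the kernel of $\chi$ onto the torus of the remaining coordinates. A continuous surjective homomorphism of compact groups preserves the uniform law. So the remaining coordinates are independent and uniform under every $\nu_t$. For $F$ invariant along $e_i-e_j$ this yields

$$
\int F(x+\delta v(u))\,\nu_t(du)=\int F(x+\delta v(u))\,\nu(du)\qquad\text{for all } x,t. \tag{10}
$$

Set $g(x)=\int f_\delta(x-\delta v(u))\,\nu(du)$. Then $g\le f$ and $\int g=\int f_\delta$. If $U\le f_\delta(W)/f(W)$, draw $u$ from $\nu_t$ with $t=w/2-\ell(W)/\delta$, and put $W'=W+\delta v(u)$. The complementary event has probability $\int(f-g)$. On it, draw $W'$ from the density proportional to $f-g$.

Properties (a) and (c) are immediate. On the first event $W$ has sub-density $f_\delta$, so by (10) this event contributes $\int gF$ to $E[F(W')]$. The second event contributes $\int(f-g)F$. This proves (b). $\square$

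Next, let $N_{(1)}\ge N_{(2)}\ge\cdots$ be the ranked frequencies in a sample of size $n$, padded with zeros.

**Lemma 3.** *Fix ranked weights $p_i\sim Ai^{-1/\sigma}$ and integers $J=J_n\asymp n^\gamma$. Almost surely, for all large $n$,*
$$
\sum_{i\le J}\Big(\sqrt{N_{(i)}}-\sqrt{np_i}\Big)^2\le6J .
$$

*Proof.* First let the counts $N_i$ of the species be independent Poisson variables with means $np_i$. Chernoff's bound and the inequality $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$ give
$$
\mathrm{pr}\big[|\sqrt{N_i}-\sqrt{np_i}|\ge t\big]\le2e^{-t^2}.
$$
Hence $E\exp\{(\sqrt{N_i}-\sqrt{np_i})^2/2\}\le3$, and
$$
\mathrm{pr}\Big[\sum_{i\le2J}(\sqrt{N_i}-\sqrt{np_i})^2>6J\Big]\le(9e^{-3})^J .
$$

Let $u$ and $t$ be the midpoint and the half-length of $[\sqrt{np_{2J}},\sqrt{np_J}]$. Both are of order $n^\gamma$. The probability that $N_i\le u^2$ for some $i\le J$ is at most $2Je^{-t^2}$. A Poisson variable $N$ with mean $\lambda$ satisfies $\mathrm{pr}[N\ge x]\le\lambda\,\mathrm{pr}[N\ge x-1]$ for $x\ge1$. So, for large $n$, the probability that $N_i\ge u^2$ for some $i>2J$ is at most
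$$
n\,\mathrm{pr}[N_{2J}\ge u^2-1]\le2ne^{-(t-1)^2}.
$$

Outside these three events, the $J$ largest counts are the $J$ largest among $N_1,\dots,N_{2J}$. Sorting these $2J$ counts cannot increase the sum of squares, by the rearrangement inequality, so the claimed bound holds.

A sample of size $n$ is obtained by conditioning on $\sum_iN_i=n$, an event of probability at least $1/(3\sqrt n)$. The failure probabilities remain summable after this conditioning, and the Borel–Cantelli lemma applies. $\square$

### A.3. Proof of Proposition 1

We construct the prior, check that it is a replica, and then show that the digits of $Z$ are stored and can be read. We work with the representation (F2) and put $Z=\Gamma(1-\sigma)A^\sigma$ and $d=r(r+1)+2$.

*Step 1: blocks.* For $h\ge1$, call $(d+1)h$ a separating rank. Let block $h$ consist of the next $d$ ranks, and let $W_h$ be the vector of their weights. Let $\mathscr G$ be generated by $S_1,\dots,S_d$, the $S_i$ at the separating ranks, and the sum of the $S_i^{-1/\sigma}$ over each block. Then $A$ and $Z$ are $\mathscr G$-measurable.

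When $\theta=0$, the $S_i^{-1/\sigma}$ are the ranked points of a Poisson process with intensity $\sigma x^{-1-\sigma}$. Given the points outside the blocks, the blocks are independent ordered samples from this intensity, restricted to the intervals between separating points. Now condition on the block sums and multiply by $A$. Given $\mathscr G$, the $W_h$ are independent, and $W_h$ has density

$$
f(x)\ \propto\ \prod_{i=1}^dx_i^{-1-\sigma}\;1\big\{P_{(d+1)h}>x_1>\dots>x_d>P_{(d+1)(h+1)}\big\} \tag{11}
$$

on the hyperplane fixed by its sum. Reweighting by the $\mathscr G$-measurable factor $A^\theta$ does not affect this description, so it holds for every $\theta$.

*Step 2: the prior.* For $k\ge0$, let stage $k$ consist of the $L_k=2^k$ blocks with $2^k\le h<2^{k+1}$. Their ranks lie between $I_k=(d+1)2^k$ and $2I_k$. Set
$$
a=2^{\lfloor\log_2A\rfloor},\qquad \eta=\frac{3^{-1-1/\sigma}}{200\,d(d+1)},\qquad \delta_k=\eta\,a\,I_k^{-1-1/\sigma}.
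$$

By Hoeffding's inequality, a Hamming ball of radius $L_k/4$ contains at most a fraction $e^{-L_k/8}$ of $\{0,1\}^{L_k}$. The greedy Gilbert–Varshamov argument then gives $\lceil e^{L_k/8}\rceil$ words at mutual distances greater than $L_k/4$. Fix such a code and number its words from $0$. At stage $k$ select the word numbered $\lfloor Ze^{L_k/16}\rfloor$ if $Z<e^{L_k/16}$, and word $0$ otherwise. Assign its bits to the blocks of the stage.

Conditionally on $\mathscr G$, apply Lemma 2 to every block, with its assigned bit, with the $\delta_k$ of its stage, and with independent randomizations. Write $U_h$ for the uniform variable of block $h$. The construction is jointly measurable in the parameters of (11). Replace each $W_h$ by $W_h'$ and call the new sequence $(P_i')$.

The block sums are unchanged, so $\sum_iP_i'=1$. By Lemma 2(a) the sequence is still ranked. It agrees with $(P_i)$ at the separating ranks, so $P_i'\sim Ai^{-1/\sigma}$. Our prior is (1) with weights $(P_i')$. By (F1), its $\sigma$-diversity is $Z$.

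*Step 3: the prior is a replica.* Let $\varphi$ be a linear combination of at most $d-1$ exponentials $e^{-\tau x}$. Then $\prod_{i=1}^d\varphi(x_i)$ is a linear combination of functions $\exp(-\sum_i\tau_ix_i)$. In each of them two of the $\tau_i$ coincide, so each is invariant along some $e_i-e_j$.

By Lemma 2(b), the product therefore has the same conditional expectation at $W_h'$ as at $W_h$. This extends to uniform limits on $[0,1]$ of such functions $\varphi$. If moreover $0\le\varphi\le1$, conditional independence of the blocks and bounded convergence give

$$
E\prod_{i\ge1}\varphi(P_i')=E\prod_{i\ge1}\varphi(P_i). \tag{12}
$$

Let $\Omega_0$ be the complement of $\Omega_1\cup\dots\cup\Omega_r$, and take $\varphi(x)=\sum_{s=0}^rP_0(\Omega_s)e^{-\tau_sx}$ with $\tau_s\ge0$. Then (12) equates the Laplace transforms of $(\tilde P(\Omega_s))_s$ under the two priors. This proves the last assertion of the proposition.

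Now let $N(\cdot)$ be an independent unit rate Poisson process. Fix $0=t_0<t_1<\dots<t_r$ and $z_{s,l}\in[0,1]$. Given weights $(p_i)$, the species arrive as independent Poisson processes with rates $p_i$. Hence the conditional expectation of

$$
\prod_{s=1}^r\Big\{z_{s,0}^{K_{N(t_s)}}\prod_{l=1}^rz_{s,l}^{M_{l,N(t_s)}}\Big\} \tag{13}
$$

is $\prod_i\varphi(p_i)$, where
$$
\varphi(x)=E\prod_{s=1}^r\big\{z_{s,0}+g_s(N(xt_s))\big\}\in[0,1].
$$
Here $g_s(0)=1-z_{s,0}$, $g_s(l)=z_{s,0}(z_{s,l}-1)$ for $1\le l\le r$, and $g_s(l)=0$ for $l>r$.

Expand this product. A term whose last factor of type $g$ has index $s$ vanishes unless $N(xt_s)\le r$. Its expectation is thus $e^{-t_sx}$ times a polynomial in $x$ of degree at most $r$. Consequently
$$
\varphi(x)=\text{const}+\sum_{s=1}^rQ_s(x)e^{-t_sx},\qquad \deg Q_s\le r .
$$
Replace $x$ by $(1-e^{-\varepsilon x})/\varepsilon$ inside each $Q_s$ and let $\varepsilon\downarrow0$. This exhibits $\varphi$ as a uniform limit of combinations of at most $1+r(r+1)=d-1$ exponentials.

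By (12), the mean of (13) is the same under both priors. Multiply it by $e^{t_r}$ and compare the coefficients of $\prod_s(t_s-t_{s-1})^{n_s-n_{s-1}}$, with $n_0=0$. The generating functions at the fixed sample sizes $n_1\le\dots\le n_r$ agree, so the prior is a replica of order $r$.

*Step 4: most bits are stored.* The remaining claims are almost sure statements, so by (F2) we may assume $\theta=0$. Call a block *written* if the event in Lemma 2(c) occurs for it. Call block $h$ *regular* if
$$
U_h\le0.99\qquad\text{and}\qquad \xi_i>\frac1{100(d+1)}\ \text{ for } (d+1)h<i\le(d+1)(h+1).
$$
Distinct blocks are regular independently, each with probability $0.99e^{-0.01}>0.98$. By the strong law, at most $0.03L_k$ blocks of stage $k$ are irregular for all large $k$.

For large $k$ we also have $S_{2I_k}\le3I_k$. The mean value theorem then gives
$$
P_{i-1}-P_i\ge a\,(3I_k)^{-1-1/\sigma}\xi_i,\qquad I_k<i\le2I_k .
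$$
For a regular block, all $d+1$ gaps in (11) therefore exceed $2d\delta_k$. Moving each coordinate by at most $d\delta_k$ preserves the inequalities in (11), and so
$$
\frac{f_{\delta_k}(W_h)}{f(W_h)}\ge\Big(1+\frac{d\delta_k}{P_{2I_k}}\Big)^{-2d}.
$$
The right side tends to one, since $\delta_k/P_{2I_k}=O(1/I_k)$. Thus, almost surely, every regular block of every large stage is written.

*Step 5: reading the bits.* Put $R=\{240(d+1)\}^{1/2}$ and choose $\kappa=\kappa(\sigma,r)>0$ with
$$
6R\,\kappa^{1/(2\gamma)}/\eta<1/(4d^2).
$$
Suppose first that $a$ is known. Let $k=k(n)$ be the largest $k\ge0$ with $I_k\le\kappa(an)^\gamma$. If there is none, set $\hat Z_n=0$.

For each block of stage $k$, evaluate $\ell/\delta_k$ at the vector of relative frequencies $N_{(i)}/n$ having the ranks of that block. Read the bit $0$ if the result is at distance less than $1/4$ from an integer, and read $1$ otherwise. Find a codeword nearest to the word so read. Let $\hat Z_n$ be its number multiplied by $e^{-L_k/16}$.

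Condition on the weights $(P_i')$ and apply Lemma 3 with $J=2I_k$. For large $n$, at most $12I_k/R^2=0.05L_k$ ranks $i\le2I_k$ satisfy $|\sqrt{N_{(i)}}-\sqrt{nP_i'}|>R$. Also $nP'_{I_k}\to\infty$ and $P'_{I_k}\le4aI_k^{-1/\sigma}$ eventually. Hence every other rank in $[I_k,2I_k]$ satisfies
$$
\Big|\frac{N_{(i)}}n-P_i'\Big|\le\frac{2R\sqrt{nP_i'}+R^2}{n}\le6R\Big(\frac{aI_k^{-1/\sigma}}n\Big)^{1/2}=\frac{6R\,\delta_k}{\eta}\Big(\frac{I_k^{1/\gamma}}{an}\Big)^{1/2}<\frac{\delta_k}{4d^2}.
$$

If this holds at all ranks of a written block, the error in $\ell$ is less than $\delta_k/4$ and the bit is read correctly. So at most $0.08L_k<L_k/8$ bits are wrong, and the nearest codeword is the selected one. Since $Z<e^{L_k/16}$ eventually, we obtain, almost surely for large $n$,

$$
|\hat Z_n-Z|\le e^{-L_k/16},\qquad L_k>\frac{\kappa\,(an)^\gamma}{2(d+1)} . \tag{14}
$$

Finally, let $\hat A_n=n^{-1}\{K_n/\Gamma(1-\sigma)\}^{1/\sigma}$, and use $2^{\lfloor\log_2\hat A_n\rfloor}$ in place of $a$ throughout the definition of $\hat Z_n$. By (F1), $\hat A_n\to A$. Since $A$ has a continuous law, the substitute equals $a$ for all large $n$. Then $an>\frac12\{K_n/\Gamma(1-\sigma)\}^{1/\sigma}$, and (14) gives (6). $\square$

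### A.4. Proof of Proposition 2

We first approximate all the relevant populations by a finite family, using a quantization in the spirit of Acharya, Das and Orlitsky (2012). We then show that very accurate estimation is possible only on a null set of values of $Z$, as in the argument of Rissanen (1984).

For a rational $a>0$ and an integer $k_0\ge0$, let $\mathscr P$ be the set of ranked weight sequences with
$$
a/2\le i^{1/\sigma}p_i\le2a\qquad\text{for all } i\ge2^{k_0}.
$$
By (F1), $Z$ is a function of the weights, and the weights lie almost surely in one of these countably many sets. It suffices to prove (7) on the event that they lie in a given one. Put $J=(an)^\gamma$, so that $an=J^{2+1/\sigma}$.

*Step 1: a finite family.* We claim that there are $C_1=C_1(\sigma)$ and finite sets $\mathscr N_n$ of positive summable sequences with the following properties. For each $p\in\mathscr P$, writing $\lambda=2np$, there is $\lambda'\in\mathscr N_n$ such that

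$$
\sum_i\frac{(\lambda_i-\lambda_i')^2}{\lambda_i'}\le D:=C_1J+2^{k_0},\qquad\text{and}\qquad\log|\mathscr N_n|\le C_1J+2^{k_0}\log(2n). \tag{15}
$$

For $i<2^{k_0}$ take $\lambda_i'=\lceil\lambda_i\rceil$. This accounts for the terms involving $2^{k_0}$.

For $k\ge k_0$ and $2^k\le i<2^{k+1}$ we have $\rho\Lambda_k\le\lambda_i\le\Lambda_k$, where $\Lambda_k=4an2^{-k/\sigma}$ and $\rho=2^{-2-1/\sigma}$. Set
$$
x=2^k/J,\qquad q_k=\lceil Jx^{-\beta}\rceil,\qquad
\beta=\begin{cases}1/(2\sigma),&x<1,\\ (1-\sigma)/(3\sigma),&x\ge1.\end{cases}
$$
Obtain $\lambda_i'$ by rounding $\lambda_i$ up to a multiple of $\Lambda_k/q_k$. Then $\lambda_i'\le\Lambda_k$, so $\lambda'$ is summable. Let $\mathscr N_n$ consist of all the sequences obtained in this way.

The ranks in $[2^k,2^{k+1})$ contribute to the sum in (15) at most
$$
\frac{2^k\Lambda_k}{\rho\,q_k^2}=\frac{4J^3x^{1-1/\sigma}}{\rho\,q_k^2}\le\frac{4J}{\rho}\times\begin{cases}x,&x<1,\\ x^{-\beta},&x\ge1.\end{cases}
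$$
On these ranks $\lambda'$ is non-increasing and takes at most $q_k$ values. It therefore has at most $\binom{u+v}{u}$ possible forms, with $u=Jx$ and $v=q_k-1\le Jx^{-\beta}$. Use the bound $\log\binom{u+v}u\le u\{1+\log(1+v/u)\}$ when $x<1$, and the same bound with $u$ and $v$ exchanged when $x\ge1$. Both bounds increase with $v$. The logarithm of the number of forms is thus at most
$$
J\times\begin{cases}x\,\{1+\log(1+x^{-1-\beta})\},&x<1,\\ x^{-\beta}\{1+\log(1+x^{1+\beta})\},&x\ge1.\end{cases}
$$
As $k$ varies, $x$ runs through a geometric progression of ratio two. Each of the last two displays therefore sums over $k$ to at most $C_1(\sigma)J$. This proves (15).

*Step 2: a null set.* For a positive summable $\lambda$, let $Q_\lambda$ govern the following experiment. Draw independent Poisson counts $N_i$ with means $\lambda_i$ and i.i.d. labels $Y_i$ from $P_0$. List $N_i$ copies of each $Y_i$ in uniformly random order. If the list has at least $n$ entries, let $T$ be the value of $T_n$ on the first $n$. Otherwise let $T=\infty$.

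For $\lambda=2np$, the length of the list is at least $n$ with probability at least $1/2$. Given this, its first $n$ entries form a sample from (1) with weights $p$.

Only the counts depend on $\lambda$. A direct Poisson calculation gives
$$
\int\Big(\frac{dQ_\lambda}{dQ_{\lambda'}}\Big)^2dQ_{\lambda'}=\exp\sum_i\frac{(\lambda_i-\lambda_i')^2}{\lambda_i'} .
$$
Put $\varepsilon_n=\exp\{-(2C_1+1)J\}$. By (15) and the Cauchy–Schwarz inequality, for all $p\in\mathscr P$ and all real $z$,
$$
\mathrm{pr}\big[|T_n-z|\le\varepsilon_n\mid (P_i)=p\big]\le g_n(z):=2\Big\{e^D\sum_{\lambda'\in\mathscr N_n}Q_{\lambda'}\big[|T-z|\le\varepsilon_n\big]\Big\}^{1/2}.
$$
The function $g_n$ does not depend on $p$. By Fubini's theorem and (15),
$$
\int g_n(z)^2\,dz\le8\varepsilon_ne^D|\mathscr N_n|\le8\,(2en)^{2^{k_0}}e^{-J}.
$$
Thus $\sum_n\|g_n\|_2<\infty$, and $\sum_ng_n(z)<\infty$ for Lebesgue almost every $z$. Since $Z$ has a density, $\sum_ng_n(Z)<\infty$ almost surely.

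Apply the Borel–Cantelli lemma conditionally on the weights. Almost surely on $\{(P_i)\in\mathscr P\}$, one has $|T_n-Z|>\varepsilon_n$ for all large $n$. On the same event, (F1) and $\Gamma(1-\sigma)>1$ give $K_n\ge(an/2)^\sigma$ eventually, so that $J\le2K_n^{1/(1+2\sigma)}$. This proves (7) with $C=4C_1+2$. The last assertion of the proposition follows from Lemma 1 and (4). $\square$

### A.5. Proofs of Proposition 3 and Corollary 1

Write $N=n+m$ and $\Delta=\Delta_{n,m}$. Since $K_m^{(n)}=b_N\bar Z_N-b_n\bar Z_n$,
$$
K_m^{(n)}-\hat E_m^{(n)}=b_N(\bar Z_N-\bar Z_n),\qquad
K_m^{(n)}-\Delta Z=\Delta(\bar Z_N-Z)+b_n(\bar Z_N-\bar Z_n).
$$
All moments of the first expression, and the second moment of the second, depend only on the laws of pairs among $K_n$, $K_N$ and $Z$. They can therefore be computed under the PD prior, where martingale increments are orthogonal. By (9),

$$
E\big[(K_m^{(n)}-\hat E_m^{(n)})^2\big]\sim\mu\Delta\frac{b_N}{b_n},\qquad
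E\big[(K_m^{(n)}-\Delta Z)^2\big]\sim\mu\,\frac{\Delta^2+b_n\Delta}{b_N}=\mu\Delta . \tag{16}
$$

(i) For $i\ge n$, the increment $\bar Z_{i+1}-\bar Z_i$ is bounded by $1/b_n$ and has conditional variance at most $\bar Z_i(1/b_i-1/b_{i+1})$. Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) gives $E[(\bar Z_N-\bar Z_n)^4]=O(b_n^{-2})$. The second moment is of order $1/b_n$, because $N\ge2n$. By the Cauchy–Schwarz inequality, removing an event of vanishing probability does not affect the first relation in (16). It remains to note that $b_N/b_n\sim(1+m/n)^\sigma$.

(ii) Here $\log\Delta=o(n^\gamma)$, so (6) gives $\Delta^{1/2}|\hat Z_n-Z|\to0$ almost surely. Let $G_n$ be the event that this quantity is at most one. By bounded convergence, $E[\Delta^2(\hat Z_n-Z)^21_{G_n}]=o(\Delta)$. Minkowski's inequality and (16) give the claim.

(iii) We may assume $\varepsilon<\sigma/2$. Here $\Delta\sim m^\sigma$, and $K_n^{1/(1+2\sigma)}=o(\log m)$ almost surely. Proposition 2, applied to $T_n/\Delta$, shows that almost surely $|T_n-\Delta Z|>2m^{\sigma-\varepsilon}$ for large $n$. By (16), $|K_m^{(n)}-\Delta Z|\le m^{\sigma-\varepsilon}$ with probability tending to one. The claim follows.

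For Corollary 1, the first assertion is Lemma 1. The events $\{Z\in H_n\}$ and $\{\hat Z_n\in H_n\}$ can differ only if $|\hat Z_n-Z|>1/n$ or an endpoint of $H_n$ lies within $1/n$ of $Z$. Both possibilities have vanishing probability, by (6) and (5). Hence
$$
E\,\big|\,\mathrm{pr}[Z\in H_n\mid X_1,\dots,X_n]-1\{\hat Z_n\in H_n\}\big|\to0
$$
and $\mathrm{pr}[\hat Z_n\in H_n]\to0.95$, which proves the second assertion. $\square$
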